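# Convergence Analysis for the SMC-PMBM Filter: Particles per Track versus Number of Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many particles per track are needed to reproduce the exact multitarget Bayes filter. Births are Poisson, the measurements are generated by the model, and the sequential Monte Carlo (SMC) implementation of the Poisson multi-Bernoulli mixture (PMBM) filter keeps all association hypotheses. Let $\varepsilon$ bound the error of the particle filter on one isolated target. An exact identity shows that the error per target in the posterior track probabilities, averaged over a scale factor of the birth rate, is at most $\varepsilon$. This holds for any number of targets, any Poisson clutter, and any number of scans. At fixed birth rates with $n\ge1$ expected targets in total, the error per target vanishes whenever $\sqrt n\,\varepsilon\to0$. The exponent $1/2$ is optimal: with $L=o(\sqrt n/\log n)$ particles per track, there are models with $\varepsilon=8/L$ in which the Bayes filter recovers almost all tracks and the SMC filter almost none. Time-averaged mean-square error bounds, independent of the horizon, are also given for the Bernoulli parameters of the live targets.

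## 1. Introduction

In the random finite-set approach to multitarget tracking, the optimal solution is the multitarget Bayes filter [1]. Mahler approximated it by the multitarget multi-Bernoulli (MeMBer) filter [1], and Vo et al. introduced the cardinality-balanced (CBMeMBer) version [2]. Their SMC implementations give each hypothesized track its own set of single-target particles. In 2012, Lian et al. [3] proved mean-square error bounds of order $1/L$ for these implementations, following the analysis of the probability hypothesis density (PHD) filter in [4].

Two questions remain after [3]. First, the limits obtained there are the MeMBer and CBMeMBer recursions, which differ from the Bayes filter. For example, when the only possible target is detected by an imperfect sensor in the absence of clutter, both still keep a missed-detection track of positive probability. Second, [3] remarks that some of its constants decrease as the number of targets increases. Those constants, however, also contain the number of components and the reciprocal of the smallest likelihood, and they compound at every scan. They do not determine how $L$ must scale in a large scene.

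Other convergence results leave these questions open. Caron et al. [5] obtained time-uniform bounds for the Bernoulli and PHD recursions under conditions on the model parameters. Particle filters on the joint multitarget state converge to the Bayes filter [6], but they face the curse of dimensionality. The dimension-free analysis of local particle filters in [7] requires weak interactions.

Exact filters built from multi-Bernoulli densities are now available: the generalized labeled multi-Bernoulli filter [8] and the PMBM filter [9, 10]. They also need only single-target particles. However, the weight of a hypothesis with $n$ tracks is a product of $n$ estimated likelihoods, and competing hypotheses can spread an error across the scene. If one track has Kullback–Leibler error $\varepsilon=O(1/L)$, the direct bound for the joint posterior is $n\varepsilon$, which calls for $L\gg n$.

This paper shows that individual track probabilities need far fewer particles. For the unpruned SMC-PMBM filter and model-generated data, the following results are proved.

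1. On average over the scale of the birth rate, the error per target is at most the single-target error $\varepsilon$ (Proposition 4.1). A time-averaged version holds for the live targets when the birth rate is varied independently at each scan (Proposition 4.2).
2. Without averaging over birth rates, $\varepsilon=o(n^{-1/2})$ is sufficient (Proposition 4.3). When $\varepsilon=O(1/L)$, this means $L\gg\sqrt n$.
3. Over the class of models considered, this requirement is optimal up to a factor $\log n$ (Proposition 5.2).

Neither separation of the targets nor stability of the multitarget recursion is assumed. We know of no earlier bounds of this kind.

Proposition 4.1 is related to the mismatched-estimation identities of Verdú [11] and of Atar and Weissman [12], whose loss function is used here, and to the area theorems of coding theory [13]. Those identities integrate over the quality of a channel. Here the integration is over the number of interfering targets. Proposition 4.3 uses Chen's Poisson operator [14]. The counterexample is a planted hypergraph matching, and abrupt recovery transitions in such planted models are studied in [15, 16]. The single-target estimates use standard particle decompositions [17].

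## 2. The Multitarget Bayes Filter in PMBM Form

Each scan has finitely many birth components. Component $i$ produces a Poisson number of targets, with mean $\beta_i$, at time $a_i\ge1$. Their initial states are independent draws from a birth law. Targets independently survive with probability $p_S(\mathbf x)$ and move according to a Markov kernel. A live target is detected with probability $p_D(\mathbf x)$ and then produces one measurement, which has a Lebesgue density. These ingredients may depend on time and on $i$. Clutter is an independent Poisson process with integrable intensity $\kappa\ge0$ at each scan. We write $Z=Z_{1:k}$ for the set of time-stamped measurements up to time $k$.

*Records*

The *record* of a target from component $i$ is
$$\omega=(i;y_{a_i},\ldots,y_k).$$
Each symbol $y_j$ is a measurement, a missed detection, or the death symbol $\dagger$. Only $\dagger$ can follow $\dagger$, and a record without $\dagger$ is *live*. Write $\beta_\omega=\beta_i$, and let $\tau(\omega)$ be the set of measurements in $\omega$.

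Let $W(\omega)$ be the single-target probability density of the symbols. For a live record, let $\mu_\omega$ be the conditional law of the current state. Both are computed by a single-target Bayes filter. Let $\Omega_k$ be the finite set of records at time $k$ with $\tau(\omega)\subseteq Z$.

*Global Hypotheses*

A global hypothesis $\chi$ assigns a nonnegative integer multiplicity to each record in $\Omega_k$, using no measurement twice. Thus only undetected records can repeat. Its weight is
$$
\exp\Big(-\sum_{a_i\le k}\beta_i-\int\kappa\Big)
\prod_{\mathbf z\text{ unused}}\kappa(\mathbf z)
\prod_{\omega\in\Omega_k}\frac{(\beta_\omega W(\omega))^{\chi(\omega)}}{\chi(\omega)!},
\tag{2.1}
$$
where the integral covers scans $1,\ldots,k$. The sum $F_k(Z)$ of these weights is the density of $Z$ with respect to the set integral. The normalized weights, together with the laws $\mu_\omega$, give the exact posterior. This is the PMBM filter [9, 10] with birth and death times kept explicit.

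The posterior mean multiplicity of a record is
$$
\rho(\omega)=\beta_\omega W(\omega)\frac{F_k(Z\setminus\tau(\omega))}{F_k(Z)}.
\tag{2.2}
$$
For a record containing a measurement, $\rho(\omega)$ is the posterior probability that it is a true track.

*Bernoulli Parameters*

Let $\Omega_k(\mathbf z)$ consist of the live records whose latest measurement is $\mathbf z$. At most one of them is true. Define
$$
r_k(\mathbf z)\langle p_k(\cdot;\mathbf z),\varphi\rangle
=\sum_{\omega\in\Omega_k(\mathbf z)}\rho(\omega)\langle\mu_\omega,\varphi\rangle,
\qquad \mathbf z\in Z,
\tag{2.3}
$$
where $p_k(\cdot;\mathbf z)$ is a probability law. These are the exact Bayes counterparts of the MeMBer parameters. Current measurements index the updated tracks, and earlier measurements index the legacy tracks.

## 3. The SMC-PMBM Filter

Each live record carries $L$ particles $\mathbf x^1,\ldots,\mathbf x^L$. So does the empty record of each birth component. Let $G(\mathbf x;y,d\mathbf x')$ be the joint law of the next symbol and the next particle, written as a density in $y$.

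*Prediction*

The predictive density of the next symbol is
$$
\widehat W(y\mid\omega)=\frac1L\sum_{l=1}^L\int G(\mathbf x^l;y,d\mathbf x').
\tag{3.1}
$$
The product of these factors along a record is denoted by $\widehat W(\omega)$.

*Update and Resampling*

The particles of $(\omega,y)$ are drawn independently from the law proportional to $\sum_lG(\mathbf x^l;y,\cdot)$. The empirical law of their current states is $\widehat\mu_\omega$. Two standard filters have this form.

- In the *fully adapted filter* [18], a particle is the current state.
- In the *bootstrap filter*, a particle consists of the current state and a sampled successor. This gives the usual propagation, weighting, and multinomial resampling.

For an empty record, the current state is a dummy point whose transition law is the birth law.

*Output*

Replacing $W$ by $\widehat W$ in (2.1) and (2.2) defines $\widehat F_k$ and $\widehat\rho$. Fix an integer $J\ge1$. The parameters $\widehat r_k,\widehat p_k$ are defined by (2.3) with $\widehat\rho,\widehat\mu$, summing only over records born after time $k-J$. When $J\ge k$, nothing is omitted.

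Section 4 uses only two properties of the single-target filter. Its predictive densities integrate to one. Its output at $\omega$ depends only on $\omega$ and on independent random seeds attached to the initial segments of $\omega$. Deterministic approximations, such as extended Kalman filters or reduced Gaussian mixtures, therefore qualify as well.

## 4. Convergence of the Errors for the SMC-PMBM Filter

The following conditions are assumed throughout this section.

1. The measurements are generated by the model of Section 2. Expectations cover both the model and the seeds.
2. All global hypotheses are retained.
3. There is a finite $\varepsilon>0$ such that, for every $i$, $k\ge a_i$, and $\|\varphi\|\le1$, the record $\omega$ of a single target from component $i$ satisfies
$$
\varepsilon_{i,k}:=E\log\frac{W(\omega)}{\widehat W(\omega)}\le\varepsilon,
\qquad
E\big[1_{\{\omega\text{ live}\}}\langle\widehat\mu_\omega-\mu_\omega,\varphi\rangle^2\big]\le\varepsilon.
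\tag{4.1}
$$

Condition 3 involves neither clutter nor other targets. It is verified for two classes of models in Section 5.

Let $\ell(x,y)=x\log(x/y)-x+y$. Three errors are considered:
$$
\begin{aligned}
S_k&=E\sum_{\omega\in\Omega_k}\ell\big(\rho(\omega),\widehat\rho(\omega)\big),\\
D_{k,J}&=E\sum_{\substack{\omega\in\Omega_k\\ \text{born after }k-J}}
\Big(\sqrt{\widehat\rho(\omega)}-\sqrt{\rho(\omega)}\Big)^2,\\
M_{k,J}&=E\sum_{\mathbf z\in Z}\Big(\widehat r_k(\mathbf z)\langle\widehat p_k(\cdot;\mathbf z),\varphi\rangle-r_k(\mathbf z)\langle p_k(\cdot;\mathbf z),\varphi\rangle\Big)^2 .
\end{aligned}
\tag{4.2}
$$
Here $\varphi$ is any fixed function with $\|\varphi\|\le1$. For $\varphi=1$, $M_{k,J}$ is the total mean-square error of the existence probabilities. Since $(\sqrt x-\sqrt y)^2\le\ell(x,y)$, we have $D_{k,J}\le S_k$.

Let $n_{k,J}$ be the expected number of births in the last $J$ scans. Let $\nu_J$ bound, for all $k$, the expected number of live targets born at or before $k-J$. The Appendix shows that
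$$
M_{k,J}\le12D_{k,J}+3n_{k,J}\varepsilon+3\nu_J,
\tag{4.3}
$$
where the last term is absent if $J\ge k$.

**Proposition 4.1.** *Fix $k$ and let $n=\sum_{a_i\le k}\beta_i>0$. Multiply every birth rate by $b\in(0,1]$, in the model and in both filters. Then*
$$
\int_0^1\frac{S_k(b)}{bn}\,db
=\frac1n\sum_{a_i\le k}\beta_i\varepsilon_{i,k}-\frac{H_k}{n}
\le\varepsilon,
\tag{4.4}
$$
*where $H_k=E\log(F_k/\widehat F_k)\ge0$ is evaluated at $b=1$. Consequently,*
$$
\int_0^1\frac{M_{k,k}(b)}{bn}\,db\le15\varepsilon.
\tag{4.5}
$$

Thus data association does not amplify the single-target error on average over the target density. In particular, the values of $b$ for which $S_k(b)/(bn)>\sqrt\varepsilon$ form a set of measure at most $\sqrt\varepsilon$.

The normalization in (4.4) counts all targets born so far. The next result uses only the birth rate per scan.

**Proposition 4.2.** *Suppose that the expected number of births per scan is at most $\beta$. Multiply the birth rates at scan $a$ by $b_a$. The factors $b_a$ are independent, are known to both filters, and have density $\gamma b^{\gamma-1}$ on $(0,1]$, where $\gamma\ge1$. Then, for all $K$ and $J$,*
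$$
\frac1K\sum_{k=1}^K E_b\,M_{k,J}\le27\gamma J^2\beta\varepsilon+3\nu_J.
\tag{4.6}
$$

A large $\gamma$ keeps the rates within a relative distance of order $1/\gamma$ of their nominal values. If no target lives more than $J$ scans, then $\nu_J=0$. If $p_S\le s<1$, then $\nu_J\le\beta s^J/(1-s)$. In that case, for $\varepsilon\le1/2$, the choice $J=\lceil\log\varepsilon/\log s\rceil$ gives the bound $C_s\gamma\beta\varepsilon\log^2(1/\varepsilon)$.

The last result of this section holds at every choice of birth rates.

**Proposition 4.3.** *Let $n\ge1$ and suppose that $\delta:=\sqrt n\,\varepsilon+\sqrt\varepsilon\le1/2$. Put $\delta_*=\delta\sqrt{\log(1/\delta)}$.*

*(i) If the expected number of births up to time $k$ is at most $n$, then*
$$
D_{k,k}\le14n\delta_*,\qquad M_{k,k}\le171n\delta_*.
\tag{4.7}
$$

*(ii) If the expected number of births per scan is at most $n/J$, then, for every $K$,*
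$$
\frac1K\sum_{k=1}^KD_{k,J}\le14n\delta_*,\qquad
\frac1K\sum_{k=1}^KM_{k,J}\le171n\delta_*+3\nu_J.
\tag{4.8}
$$

Appendices A.1–A.3 contain the proofs.

## 5. Examples

We first express $\varepsilon$ in terms of the number of particles.

**Proposition 5.1.** *Condition 3 holds in the following cases.*

*(i) The filter is fully adapted, and the mean lifetime of each target is at most $T$. For each record, the particles almost surely lie in a deterministic set on which the transition law $f$, including death, satisfies $f(\cdot\mid\mathbf x)\le Bf(\cdot\mid\widetilde{\mathbf x})$, with $B\ge3$. Then one may take*
$$\varepsilon=2(B-1)^2T/L.$$

*(ii) The filter is the bootstrap filter, $p_S<1$ and $p_D$ are constant, and the model is time-invariant and linear-Gaussian. The measurement noise is nondegenerate, and the powers of the transition matrix grow at most polynomially. The birth laws are Gaussian, with arbitrary means and uniformly bounded covariances. Then one may take $\varepsilon=CL^{-\alpha}$. The constants $C,\alpha>0$ depend only on the single-target model and the covariance bound.*

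Part (i) places no further condition on the sensor. Part (ii) includes the nearly constant velocity model in a surveillance region of any size. The proof is in Appendix A.4.

The next example shows that the averaging in Proposition 4.1 cannot be removed and that the exponent in Proposition 4.3(i) is optimal. Let $\mathcal T$ denote the collection of true records.

**Proposition 5.2.** *Let $L=L_n\ge1$ satisfy $L=o(\sqrt n/\log n)$. There is a sequence of models with one birth component of mean $n$, no clutter, $p_D=1$, and lifetime $k=O(\log n)$, for which the fully adapted filter satisfies Condition 3 with $\varepsilon=8/L$, but at time $k$*
$$
\frac1nE\sum_{\omega\in\mathcal T}\rho(\omega)\to1,
\qquad
\frac1nE\sum_{\omega\in\mathcal T}\widehat\rho(\omega)\to0.
\tag{5.1}
$$
*Moreover, $M_{k,k}\ge(1-o(1))n$ for suitable functions $\varphi$ with $\|\varphi\|\le1$.*

These models lie just on the recoverable side of an association threshold. Monte Carlo errors allow a false hypothesis to gain order $n/L$ in log-weight, which is enough to overturn the true one. The proof is in Appendix A.5.

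## 6. Conclusions and Future Work

For the unpruned SMC-PMBM filter on model-generated data, the number of particles that is adequate for one target is adequate for any number of targets, on average over the birth scale. For single-target filters with error $O(1/L)$, the worst-case requirement at a fixed birth rate is $\sqrt n$, up to a logarithmic factor.

These results control the error from approximating the single-target states. They do not bound the cost of summing over global hypotheses or the error from pruning them. It also remains open whether the logarithmic gap can be closed and whether the time averages in (4.6) and (4.8) can be replaced by bounds at each scan.

## Appendix

### A. Preliminaries

The collection $\mathcal T$ is a Poisson process with intensity $\beta_\omega W(\omega)\,d\omega$, independent of the clutter. The Mecke equation [19, Theorem 4.1] states that
$$
E\sum_{\omega\in\mathcal T}\Psi(\omega,\mathcal T\setminus\omega)
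=\int\beta_\omega W(\omega)\,E\Psi(\omega,\mathcal T)\,d\omega
\tag{A.1}
$$
for nonnegative or integrable $\Psi$. Functions that involve the seeds $U$ are averaged over them before (A.1) is applied. Given $Z$, the seeds are independent of $\mathcal T$, so
$$
E\sum_{\omega\in\mathcal T}\Psi(\omega,Z,U)
=E\sum_{\omega\in\Omega_k}\rho(\omega)\Psi(\omega,Z,U).
\tag{A.2}
$$

We first prove (4.3). The difference in $M_{k,J}$ at $\mathbf z$ equals
$$
\sum_{\rm recent}(\widehat\rho-\rho)\langle\widehat\mu,\varphi\rangle
+\sum_{\rm recent}\rho\langle\widehat\mu-\mu,\varphi\rangle
-\sum_{\rm old}\rho\langle\mu,\varphi\rangle,
$$
where the sums run over $\Omega_k(\mathbf z)$ and "recent" means born after $k-J$. Both $\rho$ and $\widehat\rho$ sum to at most one on $\Omega_k(\mathbf z)$. By the Cauchy–Schwarz inequality, the square of this difference is at most
$$
12\sum_{\rm recent}(\sqrt{\widehat\rho}-\sqrt\rho)^2
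+3\sum_{\rm recent}\rho\langle\widehat\mu-\mu,\varphi\rangle^2
+3\sum_{\rm old}\rho.
$$
Summing over $\mathbf z$ and using (A.2), (A.1), and (4.1) gives (4.3).

Next, define
$$
Y(\omega)=\log\frac{W(\omega)}{\widehat W(\omega)},\qquad
\Lambda_k=\log\frac{F_k}{\widehat F_k},\qquad H_k=E\Lambda_k,
$$
with $\Lambda_k=H_k=0$ for $k\le0$. For a single target, $Ee^{-Y}\le1$ and $EY\le\varepsilon$. Hence $Y$ is integrable and $\varepsilon_{i,k}\ge0$. In particular, $\widehat W>0$ on all true records almost surely. From (2.2),
$$
\log\frac{\rho(\omega)}{\widehat\rho(\omega)}
=Y(\omega)+\Lambda_k(Z\setminus\tau(\omega))-\Lambda_k(Z),
\qquad\omega\in\mathcal T.
\tag{A.3}
$$

Let $I$ be a set of birth components with birth times in $(j,k]$, and put $n_I=\sum_{i\in I}\beta_i$. Let $\mathcal T_I$ be their true records and $N=|\mathcal T_I|$. Let $\overline N$ and $\widehat N$ be the sums of $\rho$ and $\widehat\rho$ over records from $I$. We claim that, for $\lambda\ge0$,
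$$
E\exp\big(\lambda\widehat N-\Lambda_k+\Lambda_j\big)\le\exp\big(n_I(e^\lambda-1)\big).
\tag{A.4}
$$

To see this, fix a hypothesis at time $k-1$. Its extensions are obtained by adding Poisson births, drawing a symbol for each record from its predictive density, and adding clutter. All these laws are normalized and use only seeds that precede scan $k$. Therefore $\int\widehat F_k\,\delta Z_k=\widehat F_{k-1}$, for any birth rates.

Let $\widehat F^\lambda$ be obtained by multiplying the rates in $I$ by $e^\lambda$. Jensen's inequality over the hypotheses gives
$$
e^{\lambda\widehat N}\widehat F_k\le e^{n_I(e^\lambda-1)}\widehat F_k^\lambda.
$$
The true conditional density of scans $j+1,\ldots,k$ is $F_k/F_j$. Integrating these scans in reverse order and using $\widehat F_j^\lambda=\widehat F_j$ proves (A.4).

Finally, (2.1) gives $\widehat F_k/F_k\ge E[\exp(-\sum_{\mathcal T}Y)\mid Z,U]$. Hence
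$$
\Lambda_k\le E\Big[\sum_{\omega\in\mathcal T}Y(\omega)\Bigm|Z,U\Big].
\tag{A.5}
$$
Together with (A.4) at $\lambda=0$, this yields
$$
0\le H_j\le H_k\le\sum_{a_i\le k}\beta_i\varepsilon_{i,k}.
\tag{A.6}
$$

It also follows that $E[(1+|Z|)|\Lambda_k|]$ is finite, uniformly over bounded birth rates. For the positive part, use (A.5) and (A.1), noting that one target adds at most $k$ measurements. The negative part has an exponential tail because $Ee^{-\Lambda_k}\le1$. Since $\overline N,\widehat N\le|Z|+n_I$, the expectations used below are finite.

### A.1. Proof of Proposition 4.1

Multiply the rates in $I$ by $b$. Let $S_{I,k}(b)$ be the part of $S_k(b)$ contributed by $I$, and put $E_I=\sum_{i\in I}\beta_i\varepsilon_{i,k}$. Here $n_I$ and $E_I$ refer to the unscaled rates. By (A.1)–(A.3),
$$
S_{I,k}(b)=bE_I-E[(N-bn_I)\Lambda_k]+E(\widehat N-N).
\tag{A.7}
$$

For fixed $Z,U$, each of $F_k$ and $\widehat F_k$ is an exponential in $b$ times a polynomial with nonnegative coefficients. Their positivity therefore does not depend on $b>0$. Differentiating (2.1) gives
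$$
b\,\partial_b\log F_k=\overline N-bn_I,\qquad
b\,\partial_b\log\widehat F_k=\widehat N-bn_I,
$$
and so
$$
b\,\partial_b(F_k\Lambda_k)=F_k\big[(\overline N-bn_I)\Lambda_k+\overline N-\widehat N\big].
$$
The integrability established above permits Fubini's theorem. Thus $H_k$ is absolutely continuous on compact subsets of $(0,1]$. Since $\overline N=E[N\mid Z,U]$, comparison with (A.7) gives
$$
S_{I,k}(b)=bE_I-bH_k'(b)\quad\text{for almost every }b.
\tag{A.8}
$$

Now let $I$ contain all components born by time $k$. By (A.6), $H_k(b)\to0$ as $b\to0$. Dividing (A.8) by $bn$ and integrating proves (4.4). Inequality (4.5) follows from (4.3). ∎

### A.2. Proof of Proposition 4.2

Let $I(a)$ be the set of components born at time $a$. Fix every factor except $b_a$. The quantity $H_{a-1}$ does not depend on $b_a$, and $H_k-H_{a-1}$ is bounded and nonnegative. Integrate (A.8) against $\gamma b_a^{\gamma-1}$ by parts. The boundary term at zero vanishes, and the one at $b_a=1$ is nonpositive. Averaging over the other factors gives
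$$
E_bS_{I(a),k}\le\beta\varepsilon+\gamma E_b(H_k-H_{a-1}).
\tag{A.9}
$$
By telescoping and (A.6), for every $l\ge1$,
$$
\sum_{k=1}^K(H_k-H_{k-l})\le lH_K\le lK\beta\varepsilon.
\tag{A.10}
$$
Summing (A.9) over $k-J<a\le k$ and over $k$, we obtain
$$
\frac1K\sum_{k=1}^KE_bD_{k,J}
\le\Big(J+\gamma\frac{J(J+1)}2\Big)\beta\varepsilon
\le2\gamma J^2\beta\varepsilon.
$$
Substitution into (4.3) proves (4.6). ∎

### A.3. Proof of Proposition 4.3

For part (i), set $J=k$. In both parts, let $I$ contain the components born in $(k-J,k]$, so that $n_I\le n$. Put $\Delta=\Lambda_k-\Lambda_{k-J}$ and $h=E\Delta$. With $\xi=\log(\rho/\widehat\rho)$, equation (A.2) gives
$$
D_{k,J}=E(\widehat N-n_I)+E\sum_{\omega\in\mathcal T_I}2\big(1-e^{-\xi(\omega)/2}\big).
\tag{A.11}
$$

By (A.4) and Jensen's inequality, the first term is at most $h/\lambda+n\lambda$ for $0<\lambda\le1$. Optimizing,
$$
E(\widehat N-n_I)\le2\sqrt{nh}+2h.
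\tag{A.12}
$$

For the second term, fix $t\ge1$ and define
$$
g(x)=\min\Big\{1,\Big(2+\frac{x-n_I}{t\sqrt n}\Big)_+\Big\}.
$$
We have
$$
2(1-e^{-\xi/2})\le\min(\xi,2)\le g(N)\xi+2(1-g(N)).
$$
The Poisson lower-tail bound gives
$$
E[N(1-g(N))]=n_IE[1-g(N+1)]\le ne^{-t^2/2}.
\tag{A.13}
$$

Removing a target of $\mathcal T_I$ leaves $\Lambda_{k-J}$ unchanged. Hence $\Lambda_k$ may be replaced by $\Delta$ in (A.3). The Mecke equation then gives
$$
E\sum_{\omega\in\mathcal T_I}g(N)\xi(\omega)\le n\varepsilon+E[Q\Delta],
\qquad Q=n_Ig(N+1)-Ng(N).
\tag{A.14}
$$
Writing $Q=n_I(g(N+1)-g(N))+(n_I-N)g(N)$ shows that
$$
-(N-n_I)_+\le Q\le3t\sqrt n.
$$
Since $Ee^{-\Delta}\le1$, we also have
$$
E\Delta_-^2\le2E(e^{-\Delta}-1+\Delta)\le2h,
\qquad E\Delta_+\le h+\sqrt{2h}.
$$
Therefore
$$
E[Q\Delta]\le3t\sqrt n\,(h+\sqrt{2h})+\sqrt{2nh}.
\tag{A.15}
$$

Combining (A.11)–(A.15) and using $n,t\ge1$,
$$
D_{k,J}\le n\varepsilon+5t\sqrt n\,h+8t\sqrt{nh}+2ne^{-t^2/2}.
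\tag{A.16}
$$
In part (i), $h\le n\varepsilon$ by (A.6). In part (ii), the time average of $h$ is at most $n\varepsilon$ by (A.10), and the right side of (A.16) is increasing and concave in $h$. In both cases we obtain the bound $n(8t\delta+2e^{-t^2/2})$. The choice $t=\sqrt{2\log(1/\delta)}$ makes this at most $14n\delta_*$. The bounds for $M_{k,J}$ follow from (4.3) and $\varepsilon\le\delta_*$. ∎

### A.4. Proof of Proposition 5.1

Fix $k$ and $\varphi$. Append to each live record a mark $u=\pm1$ with conditional probability $(1+u\varphi(\mathbf x_k)/2)/2$, and predict the mark using $\widehat\mu_\omega$. Let $\varepsilon^+$ be the expected log ratio for this extended record. By the chain rule and Pinsker's inequality, both quantities in (4.1) are at most $8\varepsilon^+$.

Fix an extended record, stopped at its first $\dagger$ or at its mark. After $j$ symbols, let $\eta_j^L$ be the empirical particle law and $\eta_j$ the law from which those particles were drawn. Let $\psi_j(\mathbf x)$ be the likelihood of the remaining symbols given a particle $\mathbf x$. By construction,
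$$
\eta_j^L(\psi_j)=\widehat W(y_{j+1}\mid y_{1:j})\,\eta_{j+1}(\psi_{j+1}),
\tag{A.17}
$$
where symbols are now numbered from birth and the last factor is one at the final step. Since $W=\eta_0(\psi_0)$, it follows that
$$
\widehat W/W=\prod_jV_j,\qquad V_j=\eta_j^L(\psi_j)/\eta_j(\psi_j).
$$

We first prove (i). Each $\psi_j$ varies by a factor of at most $B$ on the relevant set. For the mark, this holds because $B\ge3$. Each $V_j$ has conditional mean one, and a variable in $[c,Bc]$ has variance at most $(B-1)^2c^2/4$. Hence
$$
E[-\log V_j]=E[V_j-1-\log V_j]\le E\frac{(V_j-1)^2}{V_j}\le\frac{(B-1)^2}{4L}.
\tag{A.18}
$$
The dummy initial state gives $V_0=1$. There is one further factor for each scan at which the target is alive. Summing proves (i).

For (ii), the lifetime and detection pattern are independent of the state and are predicted exactly. Condition on them, with $t$ live scans up to time $k$. Subtracting the mean trajectory, we may take the birth mean to be zero. Let $v$ and $\widehat v$ be the exact and estimated densities of the measurements and the mark. Below, $C$ denotes constants of the single-target model.

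The likelihood is bounded. By (A.17), $\widehat v-v$ is a sum of at most $t+1$ martingale differences, each with variance at most $C^t/L$. Thus, at every value of the observations,
$$
E(\widehat v-v)^2\le C^t/L.
$$

The state path is $A^{-1}$ times a vector of independent noises with bounded covariance. Here $A$ is block bidiagonal, $\det A=1$, and $\|A\|\le C$. The covariance $\Sigma$ of the measurements therefore satisfies
$$
\det\Sigma\le C^t\det\big(I+C(A^{\mathsf T}A)^{-1}\big)=C^t\det(A^{\mathsf T}A+CI)\le C^t.
$$
Hence $\int\sqrt v\le C^t$. With $V=\widehat v/v$,
$$
E(1-V)_+^2\le\int\sqrt v\;E|\widehat v-v|^{1/2}\le C^tL^{-1/4}.
\tag{A.19}
$$

Put $X=(-\log V)_+$, and let $\mathbf H$ be the measurement matrix. Bounding each particle average below by its smallest term gives
$$
X\le C+C\sum_j\max_l|\mathbf z_j-\mathbf H\mathbf x_j^l|^2,
$$
where the $\mathbf x_j^l$ are the predicted particles. Each of them is a sum of at most $t$ of the at most $(t+1)L$ Gaussian vectors drawn, multiplied by powers of the transition matrix. Gaussian tail bounds give $(EX^2)^{1/2}\le Ct^C\log(2L)$.

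Since $X\le(1-V)_+(1+X)$ and $(1-V)_+\le1$, the Cauchy–Schwarz inequality and (A.19) give
$$
EX\le Ct^C\log(2L)\,(C^tL^{-1/4})^\theta,\qquad0<\theta\le1/2.
$$
The probability of $t$ live scans is at most $p_S^{t-1}$. Choose $\theta$ with $p_SC^\theta<1$ and sum over $t$. This proves (ii) with $\alpha=\theta/5$. ∎

### A.5. Proof of Proposition 5.2

*The model.* Let $m=\lceil12\log n\rceil$ and $k=m+1$. Choose $A=A_n\to\infty$ with
$$
Am\sqrt n=o(n/L).
\tag{A.20}
$$
Put $n_+=\lceil n+A\sqrt n\rceil$, and let $\eta$ be the entropy of the law $\theta(1)=1/3$, $\theta(0)=2/3$. Define $q$ by
$$
(n_+!)^mq^{n_+}e^{\eta n_+}=e^{-4A\sqrt n}.
$$
Then $q\le(e/n)^m$.

The measurement space is $[0,1)$, viewed as a circle and divided into $n^3$ equal cells. All targets are born at time 1 and live for $k$ scans. At time $j\le m$, the state contains the sequence $(c_1,\ldots,c_j)$ of independent uniform cells visited so far. The measurement is uniform in $c_j$.

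At time $m$, the state also contains a hidden fair sign $u$. Write $\mathbf c=(c_1,\ldots,c_m)$. The final state is $(\mathbf c,\sigma)$, where $\sigma\in\{0,1\}$ and $P(\sigma=1\mid u)=1/3+u/6$. The final measurement is uniform on the arc
$$
v(\mathbf c)+[\sigma q,(\sigma+1)q).
$$
The table $v$ is known to both filters. For now, its entries are independent and uniform.

A record determines the state except at time $m$. Only one factor in (A.18) is therefore random, and it has $B=3$. Thus $\varepsilon=8/L$ for every table.

Call a choice of one measurement from each of the first $m$ scans a *prefix*. The particle filter replaces $\theta$ by
$$
\widehat\theta(1)=1/3+\zeta,\qquad\widehat\theta(0)=2/3-\zeta,
$$
where $6\zeta$ is the mean of $L$ fair signs, independently for each prefix. With $N$ true targets, there are $(N!)^m$ ways to form complete tracks. A hypothesis is *feasible* if each final measurement lies in one of the two arcs of its prefix. Up to a common factor, its exact weight is $\prod\theta(\sigma)$ and its SMC weight is $\prod\widehat\theta(\sigma)$.

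For the true tracks, put $\lambda_i=-\log\theta(\sigma_i)-\eta$, so that $|\lambda_i|\le1$ and $E\lambda_i=0$. With probability tending to one:

- $|N-n|\le A\sqrt n$ and $|\sum_i\lambda_i|\le A\sqrt n$;
- at each of the first $m$ scans, the measurements occupy distinct cells;
- the final measurements are more than $2q$ apart.

Condition on such true tracks and their table entries. A true prefix accepts only its own final measurement. The false prefixes have independent uniform table entries. Each accepts at most one final measurement, and accepts a given one with a given $\sigma$ with probability $q$.

*Counting estimates.* Put $w_d=(d!)^mq^d$ and $d^*=\min(d,N-d)$. The function $\log d!-(d/N)\log N!$ is convex and vanishes at $0$ and $N$. For large $N$, its value at $\lfloor N/2\rfloor$ is at most $-N/4$. It is therefore at most $-d^*/3$, and
$$
w_d\le n^{-4d^*}w_N^{d/N}.
\tag{A.21}
$$
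The increments of $(\log d!)/d$ lie in $[0,2/(d+1)]$. The definition of $q$ then gives
$$
e^{-CAm\sqrt n}\le w_Ne^{\eta N}\le e^{-3A\sqrt n}.
\tag{A.22}
$$

*The Bayes filter finds the true hypothesis.* Fix a set $D$ of $d\ge1$ true tracks. At most $(d!)^m$ hypotheses replace exactly these tracks. Their expected total weight, relative to the true hypothesis, is at most
$$
w_d\exp\Big(\eta d+\sum_{i\in D}\lambda_i\Big)
\le n^{-4d^*}\exp\Big(-3A\sqrt n\,\frac dN+\sum_{i\in D}\lambda_i\Big).
$$
The last exponent is at most $d^*$ if $d\le N/2$, and at most $d^*-A\sqrt n/2$ otherwise. There are at most $N^{d^*}$ choices of $D$, so the sum over all $D$ tends to zero. By Markov's inequality, the posterior probability of the true hypothesis tends to one in probability.

*Other feasible hypotheses contain few true tracks.* Fix $0<\vartheta<1/2$. If $1\le d\le(1-\vartheta)N$, then $d\le d^*/\vartheta$. The expected number of feasible hypotheses that replace such a number of tracks is at most
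$$
\sum_dN^{d^*}2^dw_d\le2\sum_{l\ge1}\big(2^{1/\vartheta}Nn^{-4}\big)^l\to0.
\tag{A.23}
$$

*A false hypothesis has much larger SMC weight.* Write $\zeta=\varsigma|\zeta|$, where $\varsigma$ is a fair sign independent of $|\zeta|$, chosen at random when $\zeta=0$. The second and fourth moments and Hölder's inequality give $E|\zeta|\ge1/(11\sqrt L)$.

Label a feasible track by $(\varsigma,\sigma)$. For a small absolute constant $c>0$, put $x=c/\sqrt L$ and $y=c/(11L)$. Choose integers summing to $N$ with
$$
N_{\varsigma,1}=\frac N2\Big(\frac13+y+\varsigma x\Big)+O(1),\qquad
N_{\varsigma,0}=\frac N2\Big(\frac23-y-\varsigma x\Big)+O(1).
$$
Let $\Pi=2^{-N}N!/\prod N_{\varsigma,\sigma}!$. Stirling's formula gives, for sufficiently small $c$ and large $n$,
$$
\log\Pi\ge N\big(\eta+y\log2-C(x^2+y^2)\big)-O(\log N)\ge N\eta+c'N/L,
$$
with $c'>0$. In particular, $1\le\Pi\le2^N$.

Let $X$ count the feasible hypotheses that use only false prefixes and have these label counts. At most a fraction $N^{2-m}$ of all hypotheses contain a true prefix. Each track with a false prefix is feasible with a given label with probability $q/2$. By (A.20) and (A.22),
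$$
EX=(1-o(1))w_N\Pi\to\infty.
$$

Condition on one hypothesis being counted, and on its labels. Consider a second hypothesis with only false prefixes that differs from it in $d$ tracks. If one of these tracks reuses a prefix of the first hypothesis, the second is infeasible. Otherwise, the probability that it is also counted is at most
$$
q^d\min\big(2^d,2^{N-d}\Pi\big)\le q^d4^{d^*}\Pi^{d/N}.
$$
There are at most $N^{d^*}(d!)^m$ such hypotheses. By (A.21),
$$
EX^2\le EX\Big(1+w_N\Pi+\sum_{0<d<N}(4Nn^{-4})^{d^*}(w_N\Pi)^{d/N}\Big)
=(1+o(1))(EX)^2.
$$
Hence $X\ge1$ with probability tending to one.

Select the first counted hypothesis in a fixed ordering. The selection uses only the table and the signs, so the magnitudes $|\zeta|$ on its prefixes remain independent with their original law. Put
$$
l_0=E\big[\tfrac13\log(\tfrac13+\zeta)+\tfrac23\log(\tfrac23-\zeta)\big].
$$
On $[1/6,1/2]$, the function $\operatorname{logit}p=\log(p/(1-p))$ is at least $-\log5$ and has derivative at least 4. The mean SMC log-weight of the selected hypothesis is therefore
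$$
\begin{aligned}
&Nl_0+NE\big[(y+\varsigma x)\operatorname{logit}(\tfrac13+\zeta)\big]+O(1)\\
&\qquad\ge Nl_0+N\big(4xE|\zeta|-y\log5\big)-O(1)
\ge Nl_0+\frac{2cN}{11L}-O(1).
\end{aligned}
$$
Given only $N$, the SMC log-weight of the true hypothesis has mean $Nl_0$. Each log-weight is a sum of $N$ independent bounded terms, so it is within $A\sqrt n$ of its mean with probability tending to one. By (A.20), the SMC probability of the true hypothesis tends to zero in probability.

*Conclusion.* By (A.23), with probability tending to one every other feasible hypothesis contains at most $\vartheta N$ true tracks. Since $\vartheta$ is arbitrary and $N/n$ is uniformly integrable,
$$
\frac1nE\sum_{\omega\in\mathcal T}\big(1-\rho(\omega)+\widehat\rho(\omega)\big)\to0.
\tag{A.24}
$$
This holds on average over tables, so it holds for some sequence of deterministic tables. This proves (5.1).

Finally, choose the values of $\varphi$ on the finitely many final states as independent fair signs. When the cells at each scan are distinct, different feasible records ending at the same measurement have different states. Both filters know these states exactly. Averaging the sum in $M_{k,k}$ over $\varphi$ then gives
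$$
\sum_{\omega\in\Omega_k}(\rho-\widehat\rho)^2
\ge\sum_{\omega\in\mathcal T}\big[1-2(1-\rho+\widehat\rho)\big].
$$
By (A.24), some deterministic $\varphi$ satisfies $M_{k,k}\ge(1-o(1))n$. ∎

## Nomenclature

| Symbol | Meaning |
|---|---|
| $L$ | Number of particles per record |
| $\omega$, $\tau(\omega)$ | A record and its set of measurements |
| $\Omega_k$, $\mathcal T$ | Candidate records and true records |
| $W$, $\mu_\omega$ | Single-target record density and state posterior |
| $F_k$ | Density of the measurements up to time $k$ |
| $\rho(\omega)$ | Posterior mean multiplicity of a record |
| $\widehat{\ \cdot\ }$ | SMC counterpart of an exact quantity |
| $\varepsilon$ | Single-target error bound in (4.1) |
| $S_k$, $D_{k,J}$, $M_{k,J}$ | Total divergence, Hellinger, and mean-square errors |
| $\lVert\varphi\rVert$, $\langle\mu,\varphi\rangle$ | Supremum norm and integral of $\varphi$ against $\mu$ |
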